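# Sharp Eigenvalue Decay and Minimax Rates for Signature Kernel Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

The signature kernel lifts a static kernel on $\mathbb R^d$ to a kernel on paths, and its statistical performance is governed by its Mercer eigenvalues. Factorial decay of signatures bounds these eigenvalues when the static kernel is linear. It does not determine them for Gaussian or Matérn kernels, where every signature level is infinite-dimensional. We determine their decay. For paths of bounded length in dimension $d\ge2$ and a Matérn kernel of smoothness $\nu>1$, the worst-case $j$-th eigenvalue is
$$j^{-1-2\nu/d}\exp\{\Theta((\log j)^\theta)\},\qquad \theta=\frac{\nu}{\nu+d(\nu+1)}.$$
The polynomial exponent is thus that of the static kernel itself. For every nondegenerate analytic static kernel, the worst-case eigenvalue is $j^{-(2/\log d+o(1))\log\log j}$. We also find the sharp constant for Brownian inputs, with and without time augmentation. These results give the minimax rates of signature kernel regression and, for paths of bounded length, the maximal information gain.

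## 1 Introduction

Wearable sensors, financial markets and control systems produce observations that are entire trajectories. The signature kernel (Király and Oberhauser, 2019; Salvi et al., 2021) is a standard way to apply kernel methods to such data. It maps a trajectory into the feature space of a *static kernel* on $\mathbb R^d$ and compares all iterated integrals of the resulting path.

Consider predicting a clinical score from a three-axis accelerometer recording. If the recording is treated as a vector of $m$ readings, nonparametric rates depend on the dimension $3m$ and deteriorate as sampling becomes denser. The signature kernel is defined for all $m$ at once, on an infinite-dimensional domain. It is not evident which quantity then plays the role of the dimension.

The usual estimator, for a kernel $K$ with reproducing kernel Hilbert space (RKHS) $\mathcal H_K$, is ridge regression:
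$$\widehat f_\lambda=\arg\min_{f\in\mathcal H_K}\ \frac1n\sum_{i=1}^n\big(y_i-f(X_i)\big)^2+\lambda\|f\|_{\mathcal H_K}^2. \tag{1}$$
Its optimal rate is determined by the eigenvalues of $K$ (Caponnetto and De Vito, 2007). The same eigenvalues control the information gain in Bayesian optimization (Srinivas et al., 2010). For the common kernels on $\mathbb R^d$, their decay is classical (Widom, 1963).

Statistical theory for signatures has followed two routes. The first truncates the signature. Fermanian (2022) studies a linear model of finite order, Bayer et al. (2025) obtain rates for local regression that depend on the truncation level, and Horvath et al. (2026) quantify the error of truncation. The second route uses the untruncated kernel. Fermanian et al. (2021) derive generalization bounds of order $n^{-1/2}$. Closest to our subject, Bayer and Kellermann (2026) give statistical guarantees for signature kernel ridge regression.

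For the linear static kernel, upper bounds on the eigenvalues follow directly from factorial decay, and we claim no novelty for them. We know of no matching upper and lower bounds for Gaussian or Matérn static kernels. Truncation does not produce a finite-dimensional model for these kernels, which raises three questions. Does lifting a kernel to paths change its polynomial learning rate? If it does not, is there any statistical cost? How much harder is the Gaussian lift to learn than the linear one?

We answer these questions through four results.

(i) A Matérn kernel of smoothness $\nu>1$ keeps its polynomial eigenvalue exponent when lifted to paths of bounded length. The worst-case cost is a factor $\exp\{\Theta((\log j)^\theta)\}$, and we identify $\theta$.

(ii) All nondegenerate analytic static kernels have the same worst-case logarithmic eigenvalue asymptotics, including the leading constant.

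(iii) For Brownian inputs we find the corresponding constant, for both the linear and the Gaussian static kernel.

(iv) We deduce matching upper and lower bounds on the minimax regression risk in all three settings, and on the maximal information gain in the first two.

Section 2 recalls signature kernels. Section 3 states the results and sketches the arguments. Section 4 gives examples, and Section 5 discusses their scope. Complete proofs are in the appendices.

## 2 A Brief Overview of Signature Kernels

**Definition.** Let $V$ be a Hilbert space and let $\mathcal T=\bigoplus_{r\ge0}V^{\otimes r}$ be the Hilbert direct sum of its tensor powers. The signature of a Lipschitz path $y:[0,1]\to V$ is $S(y)=(S_r(y))_{r\ge0}$, where $S_0=1$ and
$$S_r(y)=\int_{0<t_1<\dots<t_r<1}dy_{t_1}\otimes\cdots\otimes dy_{t_r}.$$
For a path in Euclidean space, $S^w$ denotes the coordinate indexed by a word $w$. Given a static kernel $\kappa(u,v)=\langle\phi(u),\phi(v)\rangle_V$ with a $C^1$ feature map $\phi$, the signature kernel is
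$$K(x,x')=\langle\Phi(x),\Phi(x')\rangle_{\mathcal T},\qquad \Phi(x)=S(\phi\circ x).$$
It depends on $\phi$ only through $\kappa$.

**Key Properties.** We use the following standard facts (Lyons et al., 2007; Király and Oberhauser, 2019).

- **Chen's identity.** The signature of a concatenation is the tensor product of the signatures. The norm $\|a\|_1=\sum_r\|a_r\|$ is submultiplicative and dominates the norm of $\mathcal T$.
- **Size.** A path of length $\ell$ has $\|S_r\|\le\ell^r/r!$. For a $3/4$-Hölder path with constant $A$, the integrals exist in Young's sense and $\|S_r\|\le(CA)^r$.
- **Shuffle identity.** The product $S^wS^{w'}$ is the sum of the coordinates indexed by the interleavings of $w$ and $w'$.
- **Elements of the RKHS.** If $h_1,\dots,h_r$ lie in the RKHS of $\kappa$, the iterated integral $\int dh_1(x)\cdots dh_r(x)$ lies in $\mathcal H_K$. A linear combination of such integrals has norm at most that of the corresponding combination of tensors $h_1\otimes\cdots\otimes h_r$.

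For Brownian inputs we use Stratonovich integrals. These are limits of the integrals of polygonal approximations and satisfy the same algebraic identities.

## 3 The Theory

### 3.1 The Model

Fix $L>0$, and let $\mathcal X_L$ be the set of Lipschitz paths in $\mathbb R^d$ that start at $0$ and have length at most $L$. It includes polygonal paths with any number of vertices. For a law $\mu$ on paths, let $\lambda_1(\mu)\ge\lambda_2(\mu)\ge\cdots$ be the eigenvalues of the integral operator of $K$ on $L^2(\mu)$.

Write $\langle\xi\rangle=(1+|\xi|^2)^{1/2}$. We consider three alternative settings.

**(A.1)** The paths lie in $\mathcal X_L$, $d\ge2$, and $\kappa(u,v)=\int e^{i\xi\cdot(u-v)}a(\xi)^2d\xi$. Here $a$ is even and $a(\xi)\asymp\langle\xi\rangle^{-s}$, with $s=\nu+d/2$ and $\nu>1$.

**(A.2)** The paths lie in $\mathcal X_L$, $d\ge2$, the kernel $\kappa$ is real-analytic on $\mathbb R^d\times\mathbb R^d$, and the matrix $(\partial_{u_i}\partial_{v_k}\kappa(0,0))_{i,k}$ is nonsingular.

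**(A.3)** The input is $X_t=B_t$ with $d\ge2$, or $X_t=(t,B_t)$ with $d\ge1$, where $B$ is standard Brownian motion in $\mathbb R^d$. The static kernel is $u\cdot v$ or $\exp(-|u-v|^2/2\sigma^2)$.

Setting (A.1) covers the Matérn kernels with $\nu>1$, whose RKHS is the Sobolev space $H^s$. Setting (A.2) covers the linear, Gaussian and rational quadratic kernels. Positive constants $c,C$ may depend on $\kappa,d,L$ and may change between occurrences.

### 3.2 Eigenvalue Decay under Finite Smoothness

**Theorem 3.1 (Matérn Lifts).** *Assume (A.1), and put $\theta=\nu/(\nu+d(\nu+1))$. There is a law $\mu^*$ on $\mathcal X_L$ such that, for all large $j$,*
$$j^{-1-2\nu/d}e^{c(\log j)^\theta}\le\lambda_j(\mu^*)\le\sup_\mu\lambda_j(\mu)\le j^{-1-2\nu/d}e^{C(\log j)^\theta}.$$

*Remark.* The static kernel on a cube has eigenvalues of order $j^{-1-2\nu/d}$. The cost of passing to paths is therefore larger than every power of $\log j$ and smaller than every power of $j$. Estimating iterated integrals by lengths does not reach the right exponent. The part of $\phi\circ x$ at frequency $2^k$ has size $2^{-\nu k}$ but length of order $2^{-(\nu-1)k}$, so that estimate loses a derivative.

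**Proof Sketch of Theorem 3.1.** A change of gauge in the tensor algebra moves each derivative off the highest frequency. It expresses $\Phi(x)$ through the signature of the *current* of $x$, which is the functional that integrates vector fields along $x$. The construction is related to Fourier normal ordering (Unterberger, 2010) and to the gain of regularity by gauge fixing (Uhlenbeck, 1982). An inequality of Bourgain, Brezis and Mironescu (2004) controls the current in the critical space $H^{-d/2}$. Cutting the path into $(\log j)^\theta$ pieces then gives the upper bound. For the lower bound, a path winds around that many small rectangles, whose scales are counted as in hyperbolic cross approximation (Dũng et al., 2018). See Appendix A.

### 3.3 Eigenvalue Decay for Analytic Kernels

**Theorem 3.2 (Analytic Lifts).** *Assume (A.2), and put $\beta=\frac12\log d$. Then*
$$\sup_\mu\lambda_j(\mu)=j^{-(1/\beta+o(1))\log\log j},$$
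*and a single law on $\mathcal X_L$ has these asymptotics.*

**Theorem 3.3 (Brownian Inputs).** *Assume (A.3), and let $\mu$ be the law of $X$. Then $\lambda_j(\mu)=j^{-(1/\beta+o(1))\log\log j}$, where*
$$\beta=\log d\quad\text{if }X=B,\qquad\quad \beta=\log\frac{d+\sqrt{d^2+4}}2\quad\text{if }X=(t,B).$$

*Remark.* The constant $\beta$ depends on neither the static kernel nor its bandwidth. At this scale, replacing the $d$ coordinates by infinitely many Gaussian features leaves the spectrum unchanged.

**Proof Sketch of Theorems 3.2 and 3.3.** Cut the path into $p/\log^2p$ pieces and expand $\phi$ around a grid point near each piece. There are only $e^{o(p)}$ sequences of grid points. For each sequence, the shuffle identity reduces the terms of total degree at most $p$ to words in the original coordinates. For Brownian motion, the cuts are made at exit times and the time letter has degree two. The lower bounds use test functions that isolate a single term of Chen's identity. See Appendices B and C.

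### 3.4 Minimax Risk and Information Gain

Suppose that $y_i=f(X_i)+\varepsilon_i$, with independent $X_i\sim\mu$ and independent standard normal errors. Define
$$\mathcal R_n=\inf_{\widehat f}\ \sup_\mu\ \sup_{\|f\|_{\mathcal H_K}\le1}\mathbb E\|\widehat f-f\|_{L^2(\mu)}^2,\qquad 
\gamma_n=\sup_{x^1,\dots,x^n\in\mathcal X_L}\tfrac12\log\det\big(I+[K(x^i,x^k)]_{i,k}\big).$$
Under (A.1) or (A.2), $\mu$ ranges over all laws on $\mathcal X_L$. Under (A.3), it is the law of $X$.

**Theorem 3.4 (Optimal Rates).** *Under (A.1),*
$$\mathcal R_n=n^{-2s/(2s+d)}e^{\Theta((\log n)^\theta)},\qquad\gamma_n=n^{d/(2\nu+d)}e^{\Theta((\log n)^\theta)}.$$
*Under (A.2) or (A.3),*
$$\mathcal R_n=n^{-1+(\beta+o(1))/\log\log n}.$$
*Under (A.2), also $\gamma_n=n^{(\beta+o(1))/\log\log n}$. The ridge estimator (1) attains these risk bounds. Under (A.3), it is applied after setting to zero the features of paths with $K(x,x)>e^{C\sqrt{\log n}}$.*

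**Proof Sketch of Theorem 3.4.** The upper bounds follow from the eigenvalue tails. The lower bound on the risk follows from Assouad's lemma applied to the leading eigenfunctions. See Appendix D.

## 4 Examples

The table evaluates Theorem 3.4 in several common cases.

| Inputs | Static kernel | Minimax risk |
|---|---|---|
| Bounded length, $d=2$ | Matérn, $\nu=3/2$ | $n^{-5/7}\exp\{\Theta((\log n)^{3/13})\}$ |
| Bounded length, $d=3$ | Matérn, $\nu=5/2$ | $n^{-8/11}\exp\{\Theta((\log n)^{5/26})\}$ |
| Bounded length, $d=3$ | Linear or Gaussian | $n^{-1+(\frac12\log3+o(1))/\log\log n}$ |
| $(t,B_t)$ with scalar $B$ | Linear or Gaussian | $n^{-1+(\log\frac{1+\sqrt5}2+o(1))/\log\log n}$ |

In the accelerometer example, the dimension that enters the rate is $3$, however many readings are interpolated, provided that the length stays bounded.

## 5 Discussion

**Choice of Static Kernel.** The smoothness of the static kernel sets the polynomial learning rate, just as it does in $\mathbb R^d$. In all three settings, the dependence on the order of events contributes only a subpolynomial factor. This factor cannot be replaced by a power of $\log n$.

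**Limitations and Future Work.** The results are asymptotic. Since $\log\log n$ grows slowly, the displayed exponents should not be read as predictions at moderate sample sizes. Theorems 3.1 and 3.2 concern the worst input law, and particular laws may be easier. We analyze the exact kernel and targets in its RKHS, so discretization and misspecification errors are not included. The constant multiplying $(\log j)^\theta$, the range $1/2<\nu\le1$, and Matérn lifts of Brownian motion are not determined here.

## Appendix A: Proof of Theorem 3.1

We begin with two tools that are also used in the later appendices.

**Lemma 1.** *(a) If $\dim E\le j$ and $\mathbb E_\mu\operatorname{dist}(\Phi(X),E)^2\le\eta^2$, then $\sum_{i>j}\lambda_i(\mu)\le\eta^2$. In particular, $\lambda_{2j}(\mu)\le\eta^2/j$.*

*(b) Let $f_1,\dots,f_J\in\mathcal H_K$ and $\chi_1,\dots,\chi_J\in L^2(\mu)$ have norms at most $A$ in these spaces. If the matrix $(\mathbb E_\mu\chi_if_k)$ has least singular value at least $\eta>0$, then $\lambda_J(\mu)\ge\eta^2/(J^2A^4)$.*

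*Proof.* The nonzero $\lambda_i$ are the eigenvalues of the second-moment operator $\Sigma$ of $\Phi(X)$, so (a) is the optimality of principal components. In (b), $f=\sum c_kf_k$ satisfies $\|f\|_{\mathcal H_K}\le\sqrt JA|c|$ and $\eta|c|\le\sqrt JA\|f\|_{L^2}$. Apply the min–max principle. ∎

Cut $x\in\mathcal X_L$ into $m$ consecutive pieces of length at most $\delta=L/m$. Let $z_l\in\delta\mathbb Z^d$ be a grid point nearest to the start of piece $l$. We call $z=(z_1,\dots,z_m)$ the *itinerary* of $x$. Since $z_1=0$ and consecutive points differ by at most $2\delta$ in each coordinate, there are at most $5^{dm}$ itineraries.

Now assume (A.1). We write $H^t$ for Sobolev spaces of functions or vector fields on $\mathbb R^d$, and $H^{-t}$ for their duals. Let $\mathrm{ev}_u\in H^{-s}$ be evaluation at $u$. The current of a path $x$ is
$$\Gamma^x_t(\varphi)=\int_0^t\varphi(x)\cdot dx.$$
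It is a Lipschitz path in $H^{-s}$, because $s>d/2$.

**Proposition 2 (Change of Gauge).** *There are linear operators $N_q$, with $\|N_q\|\le C^{q+1}$ for the Hilbert tensor norms built from $H^{-s}$, such that*
$$\Phi(x)=\sum_{q\ge0}N_q\big(S_q(\Gamma^x)\otimes\mathrm{ev}_{x_1}\big)\qquad\text{for all }x\in\mathcal X_L.$$

*Proof.* **Step 1: Symbols.** Take $V=L^2(\mathbb R^d;\mathbb C)$ and $\phi(u)(\xi)=e^{i\xi\cdot u}a(\xi)$. Complex scalars affect neither $K$ nor Lemma 1(a). Say that $F:\mathbb R^d\to V^{\otimes r}$ has *symbol* $b$ if
$$F(u)(\xi_1,\dots,\xi_r)=b(\xi_1,\dots,\xi_r)\,e^{i(\xi_1+\dots+\xi_r)\cdot u}\prod_la(\xi_l).$$
Up to a null set, the orderings of $|\xi_1|,\dots,|\xi_r|$ divide $\mathbb R^{dr}$ into $r!$ chambers.

Suppose that $r\ge1$, that $b$ is supported in one chamber, and that $|b|$ is at most the product of the $\langle\xi_l\rangle$ with the largest factor omitted. We claim that, for $h\in L^2(\mathbb R^{dr})$,
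$$\Big\|u\mapsto\int F(u)\,h\,d\xi\Big\|_{H^s}\le\frac{C^r}{\sqrt{r!}}\|h\|_{L^2}. \tag{2}$$
We may take the chamber to be $|\xi_1|<\dots<|\xi_r|$. Replace the variable $\xi_r$ by $\zeta=\sum_l\xi_l$. Then $a(\xi_r)\le Cr^s\langle\zeta\rangle^{-s}$. The function in (2) is $\int e^{i\zeta\cdot u}P(\zeta)d\zeta$, where Cauchy–Schwarz gives
$$|P(\zeta)|^2\le Cr^{2s}\langle\zeta\rangle^{-2s}\,\frac{\big(\int\langle\xi\rangle^2a(\xi)^2d\xi\big)^{r-1}}{(r-1)!}\int|h|^2d\xi_1\cdots d\xi_{r-1}.$$
The integral in parentheses is finite because $\nu>1$. Multiplying by $\langle\zeta\rangle^{2s}$ and integrating proves (2). By duality, $F(u)$ is the image of $\mathrm{ev}_u$ under an operator of norm at most $C^r/\sqrt{r!}$.

**Step 2: The gauge.** Let $g(u)$ be the tensor series with $g_0=1$ whose level $r$ has symbol
$$\mathbf 1\{|\xi_1|<\dots<|\xi_r|\}.$$
Its inverse has symbols $(-1)^r\mathbf 1\{|\xi_1|>\dots>|\xi_r|\}$. Indeed, at a positive level of the product, only sequences that increase and then decrease contribute. For such a sequence, the two cuts next to the maximum cancel.

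Each level of $g$ and $g^{-1}$ is $C^1$ in $u$, since $\nu>1$. Define the one-form
$$\omega=(g\,d\phi-dg)\,g^{-1}.$$
Levels $0$ and $1$ of $g\,d\phi-dg$ vanish. At level $k\ge2$, its symbol is supported on $|\xi_1|<\dots<|\xi_{k-1}|$, where it equals
$$-i(\xi_1+\dots+\xi_{k-1})\ \text{ if }|\xi_k|>|\xi_{k-1}|,\qquad\quad i\xi_k\ \text{ otherwise}.$$
The largest frequency appears in neither expression.

Consequently the symbol of $\omega_r$ is a sum of at most $r$ terms, each bounded by $r$ times the second largest modulus. In the term indexed by $k$, the first $k-1$ moduli increase and the last $r-k$ decrease. That term is supported in at most $r\binom{r-1}{k-1}\le r2^r$ chambers.

Applying (2) in each chamber gives operators $A_r$ and $G_r$ with
$$A_r\Gamma^x_t=\int_0^t\omega_r(x)\,dx,\qquad g_r(u)=G_r\mathrm{ev}_u\quad(|u|\le L),$$
and
$$\sum_r\big(\|A_r\|+\|G_r\|+\|(g^{-1})_r(0)\|\big)<\infty.$$
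For $G_0$, pair with a smooth cutoff equal to $1$ on the ball of radius $L$.

**Step 3: The transformed equation.** Let $\Phi_t$ be the signature of $\phi\circ x$ up to time $t$, and put $Z_t=g(0)\Phi_tg(x_t)^{-1}$. Since $d\Phi_t=\Phi_t\,d\phi(x_t)$, we have $Z_0=1$ and $dZ_t=Z_t\,\omega(x_t)dx_t$. Picard iteration, which terminates at each tensor level, gives
$$Z_1=\sum_q\sum_{r_1,\dots,r_q}(A_{r_1}\otimes\cdots\otimes A_{r_q})S_q(\Gamma^x).$$
As $\Phi(x)=g(0)^{-1}Z_1g(x_1)$, the proposition holds with
$$N_q=\sum_{r_0,\dots,r_{q+1}}(g^{-1})_{r_0}(0)\otimes A_{r_1}\otimes\cdots\otimes A_{r_q}\otimes G_{r_{q+1}}.$$
Step 2 bounds $\|N_q\|$, and factorial decay makes the sum over $q$ converge absolutely. ∎

**Lemma 3 (Critical Regularity).** *If $y$ has length at most $1$, then $\|S_q(\Gamma^y)\|\le C^q$ in $(H^{-d/2})^{\otimes q}$.*

*Proof.* For $d\ge2$, a closed Lipschitz curve of length $\ell$ and a smooth compactly supported vector field $\varphi$ satisfy
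$$\Big|\oint\varphi\cdot dy\Big|\le C\ell\,\|\nabla\varphi\|_{L^d}$$
(Bourgain et al., 2004; Van Schaftingen, 2004). By Sobolev embedding, the right side is at most $C\ell\|\varphi\|_{H^{d/2}}$.

The current of a segment of length $\ell\le1$ along the first axis has Fourier transform bounded by $\min(\ell,2/|\xi_1|)$. After integrating out the other coordinates, its squared $H^{-d/2}$ norm is at most
$$C\int_{\mathbb R}\min(\ell,2/|\xi_1|)^2\langle\xi_1\rangle^{-1}d\xi_1\le C\ell^2\log(2/\ell)\le C\ell^{3/2}.$$
By rotation, this holds for every segment.

Parametrize $y$ at constant speed and close each sub-arc by its chord. The two estimates show that $\Gamma^y$ is $3/4$-Hölder in $H^{-d/2}$ with constant $C$. The Young bound of Section 2 now applies. ∎

Let $U$ be the ball of radius $1+\sqrt d$, and fix $\chi\in C_c^\infty(2U)$ equal to $1$ on $U$. For $z\in\mathbb R^d$ and $\delta\le1$, define $R_z:H^s\to H^{d/2}$ by
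$$R_z\varphi(u)=\delta\,\chi(u)\,\varphi(z+\delta u).$$
Write $\|T\|_\rho^\rho$ for the sum of the $\rho$-th powers of the singular values of $T$. Put $\tau=d(\nu+1)/\nu$, so that $\theta=1/(1+\tau)$.

**Lemma 4 (Rescaling).** *Let $0<\epsilon\le1/2$ and $\rho=(d+\epsilon)/(\nu-\epsilon)$. Then*
$$\|R_z\|_\rho^\rho\le C\delta^{d/\nu}+C\delta^\tau/\epsilon.$$
*There are also an operator $Q:\ell^2(\mathbb Z^d)\to H^{-s}$ and vectors $\psi(u)$ with $\mathrm{ev}_u=Q\psi(u)$ for $|u|\le L$, such that $\|Q\|_\rho^\rho\le C/\epsilon$ and $\|\psi(u)\|^2\le C/\epsilon$.*

*Proof.* Let $\|\varphi\|_{H^s}\le1$. The field $\varphi(z+\delta\,\cdot)$ is bounded by $C$, and its Sobolev seminorm of order $s$ is at most $C\delta^\nu$. Subtract its $L^2(2U)$ projection onto polynomials of degree less than $s$. By the Bramble–Hilbert lemma (Dupont and Scott, 1980), the remainder has $H^s(2U)$ norm at most $C\delta^\nu$.

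Multiplication by $\chi$, from $H^s(2U)$ to $H^{d/2}$, has singular values $O(i^{-\nu/d})$ (Edmunds and Triebel, 1996). Thus $R_z$ is the sum of an operator of bounded rank and norm $O(\delta)$, and an operator with singular values $O(\delta^{\nu+1}i^{-\nu/d})$. The first claim follows because $\rho\nu/d\ge1+\epsilon/d$.

For the second claim, multiply a scalar $\varphi$ by a fixed cutoff and expand it in a Fourier series on $[-2L,2L]^d$. This gives $\varphi(u)=\sum_kc_k(\varphi)e^{i\pi k\cdot u/2L}$ for $|u|\le L$, with $\sum_k\langle k\rangle^{2s}|c_k(\varphi)|^2\le C\|\varphi\|_{H^s}^2$. Set
$$\psi(u)_k=\langle k\rangle^{-d/2-\epsilon}e^{i\pi k\cdot u/2L}.$$
Then $\mathrm{ev}_u=Q\psi(u)$, where $Q$ is a fixed bounded operator composed with $\operatorname{diag}(\langle k\rangle^{\epsilon-\nu})$. Both bounds follow from $\sum_k\langle k\rangle^{-d-\epsilon}\le C/\epsilon$. ∎

**Proof of the upper bound.** Let $x$ have itinerary $z$. Its rescaled pieces $y_l=(x-z_l)/\delta$ lie in $U$ and have length at most $1$. The current of piece $l$ is $R'_{z_l}\Gamma^{y_l}$, where the prime denotes the transpose.

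Let $C_0$ be a constant valid in both Proposition 2 and Lemma 3. Chen's identity gives $\Phi(x)=MT_z\Psi(x)$, where $\mathbf q$ runs over $\mathbb N_0^m$ and
$$\Psi(x)=\bigoplus_{\mathbf q}(2C_0)^{-|\mathbf q|}\Big(\bigotimes_lS_{q_l}(\Gamma^{y_l})\Big)\otimes\psi(x_1),$$
$$T_z=\bigoplus_{\mathbf q}\Big(\bigotimes_l(4C_0^2R'_{z_l})^{\otimes q_l}\Big)\otimes Q,\qquad M\big((v_{\mathbf q})\big)=\sum_{\mathbf q}(2C_0)^{-|\mathbf q|}N_{|\mathbf q|}v_{\mathbf q}.$$
Summing geometric series gives $\|M\|\le C2^m$ and $\|\Psi(x)\|\le C2^m\epsilon^{-1/2}$.

Choose $\epsilon=C_1\delta^\tau$ with $C_1$ large. For all large $m$, Lemma 4 gives $\|4C_0^2R_{z_l}\|_\rho^\rho\le1/2$. The quantity $\|\cdot\|_\rho^\rho$ multiplies under tensor products and adds under direct sums, so
$$\|T_z\|_\rho^\rho\le C2^m/\epsilon.$$

For each itinerary, keep the leading $\lfloor j5^{-dm}\rfloor$ left singular vectors of $T_z$. Together, their images under $M$ span a space $E$ of dimension at most $j$. Since $1/\rho\ge\nu/d-C\epsilon$,
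$$\sup_{x\in\mathcal X_L}\operatorname{dist}(\Phi(x),E)\le C^mj^{-1/\rho}\le j^{-\nu/d}\exp\{Cm+Cm^{-\tau}\log j\}.$$
Take $m=\lceil(\log j)^\theta\rceil$. Lemma 1(a) gives, uniformly in $\mu$,
$$\sum_{i>j}\lambda_i(\mu)\le j^{-2\nu/d}e^{C(\log j)^\theta}, \tag{3}$$
and hence the upper bound. ∎

**Proof of the lower bound.**

**Step 1: Bumps and rectangles.** Let $p\ge2$ and $\delta=\ell/p$, where $\ell=\min\{1,L/(2\sqrt d+4)\}$. For $1\le l\le p$, call $[(l-1)\delta,l\delta]\times[0,\delta]^{d-1}$ *zone* $l$. Fix a smooth $b\ge0$, supported in $(0,1)^d$, whose integral along the central line parallel to $e_1$ is $1$.

Let $P$ be a dyadic subcube of a zone, with generation $k$, side $h=\delta2^{-k}$ and lowest corner $u_P$. Put
$$b_P(u)=h^\nu b((u-u_P)/h).$$
Then $\|b_P\|_{H^s}\le C$. Let $\square_P$ be the rectangular loop formed by the central segment of $P$, traversed in direction $e_1$, its translate by $(h/2)e_2$, and the two connecting sides. Three of its sides lie on $\partial P$, so
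$$\oint_{\square_P}b_P\,du_1=h^{\nu+1}.$$
The loop lies on the grid hyperplanes of every finer generation. Therefore $b_{P'}$ vanishes on $\square_P$ whenever $P'\ne P$ has generation at least $k$.

**Step 2: Paths and functions.** Consider all tuples $\mathbf P=(P_1,\dots,P_p)$, with $P_l$ in zone $l$, whose generations $k_l$ sum to a given integer $N$. Their number is
$$J_N=\binom{N+p-1}{p-1}2^{dN}.$$
The path $x_{\mathbf P}$ visits the zones in order. From the lowest corner of zone $l$, it goes straight to $\square_{P_l}$, traverses that loop $2^{k_l}$ times, and returns along the same segment. It then follows the edge to the next zone. Its length is at most $p(2\sqrt d+4)\delta\le L$.

Choose $h_0\in H^s$ equal to $u_1$ on $[0,1]^d$, and define the iterated integral
$$f_{\mathbf P}(x)=\int db_{P_1}(x)\,dh_0(x)\cdots db_{P_p}(x)\,dh_0(x).$$
It satisfies $\|f_{\mathbf P}\|_{\mathcal H_K}\le C^p$. Along any of our paths, $b_{P_l}$ vanishes outside the excursion in zone $l$. By induction, the running integral of the first $2l$ factors is constant after that excursion. The outward and return segments cancel, so
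$$f_{\mathbf P}(x_{\mathbf P'})=\prod_l2^{k'_l}\oint_{\square_{P'_l}}b_{P_l}\,du_1.$$
If $\mathbf P\ne\mathbf P'$, some $l$ has $P_l\ne P_l'$ and $k_l\ge k_l'$, because the generations have equal sums. The product is then zero. For $\mathbf P=\mathbf P'$, it equals $\delta^{(\nu+1)p}2^{-\nu N}$.

**Step 3: Eigenvalues.** Given $j$, let $N$ be minimal with $J_N\ge2j$. Select $2j$ of the paths, and let $\mathbf K$ be their Gram matrix. By Step 2, each coordinate vector is interpolated by a function of norm at most $1/\eta$, where
$$\eta=(c/p)^{(\nu+1)p}2^{-\nu N}.$$
Thus $\mathbf K$ is invertible and $(\mathbf K^{-1})_{ii}\le\eta^{-2}$. Taking the trace shows that the $j$-th largest eigenvalue of $\mathbf K$ is at least $\eta^2/2$. The uniform law $\mu_j$ on the selected paths therefore has $\lambda_j(\mu_j)\ge\eta^2/(4j)$.

For $p\le(\log j)^\theta$, we have $N\asymp\log j$. The inequality $J_{N-1}<2j$ gives $2^{dN}\le Cj(p/N)^{p-1}$. Hence
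$$\eta\ge(jN)^{-\nu/d}\big(cN/p^{1+\tau}\big)^{p\nu/d}.$$
Take $p=\lfloor c_1(\log j)^\theta\rfloor$, with $c_1$ small enough that the last parenthesis exceeds $e$. This gives the required bound for $\lambda_j(\mu_j)$.

Finally, let $\mu^*$ be a mixture of the laws $\mu_{2^i}$, for large $i$, with weights proportional to $i^{-2}$. If $2^{i-1}<j\le2^i$, then $\lambda_j(\mu^*)\ge ci^{-2}\lambda_{2^i}(\mu_{2^i})$. The logarithmic loss is absorbed by decreasing $c$. ∎

## Appendix B: Proof of Theorem 3.2

We use notation that also covers Appendix C. Paths have $D$ coordinates, each with a weight. The weight of a word or multi-index is the sum of the weights of its letters, and there are at most $\varrho^k$ words of weight $k$. In this appendix all weights are $1$ and $D=\varrho=d$.

**Step 1: Local expansion.** Let $\phi_\alpha(z)=\partial^\alpha\phi(z)/\alpha!$. Since $\|\partial^\alpha\phi(z)\|^2=\partial_u^\alpha\partial_v^\alpha\kappa(z,z)$, analyticity gives $\|\phi_\alpha(z)\|\le C^{|\alpha|}$ for $\alpha\ne0$, uniformly on compact sets.

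On piece $l$ of the path, put $Y=x-z_l$. For small $\delta$, Taylor expansion writes the lifted signature of this piece as $\sum_{k\ge0}F_{l,k}$. Here $F_{l,0}=1$ and
$$F_{l,k}=\sum\phi_{\alpha_1}(z_l)\otimes\cdots\otimes\phi_{\alpha_r}(z_l)\int dY^{\alpha_1}\cdots dY^{\alpha_r}. \tag{4}$$
The sum runs over sequences of nonzero multi-indices of total weight $k$, of which there are at most $(2D)^k$. Each monomial $Y^\alpha$ has variation at most $(4\delta)^{|\alpha|}$. Therefore
$$\|F_{l,k}\|_1\le(C\delta)^k. \tag{5}$$

By the chain rule and the shuffle identity, each scalar integral in (4) is a fixed linear combination of products $Y_{\rm start}^\alpha S^w$ of total weight $k$. Here $S^w$ is computed on the piece. There are at most $(k+1)^D\varrho^k$ such products. Hence $F_{l,k}$ lies in a subspace of at most this dimension, which depends only on $z_l$ and $k$.

**Step 2: Truncation.** In Chen's product $\Phi(x)=\prod_l\sum_kF_{l,k}$, retain the terms with $k_1+\dots+k_m\le p$. Over all itineraries, they lie in a subspace of dimension at most
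$$5^{Dm}(p+1)^{(D+1)m}\varrho^p. \tag{6}$$
There are at most $2^{k+m}$ tuples with sum $k$. For small $\delta$, the discarded terms thus have norm at most
$$\sum_{k>p}2^{k+m}(C\delta)^k\le2^m(2C\delta)^p. \tag{7}$$
Take $m=\lceil p/\log^2p\rceil$ and $\delta=L/m$. Then (6) is $d^{(1+o(1))p}$, and (7) is at most $p^{-(1-o(1))p}$. Lemma 1(a) gives, uniformly in $\mu$,
$$\sum_{i>j}\lambda_i(\mu)\le j^{-(1/\beta-o(1))\log\log j}. \tag{8}$$

**Step 3: Lower bound.** The functions $h_i=\partial_{u_i}\kappa(0,\cdot)$ belong to the RKHS of $\kappa$. By (A.2), $h=(h_1,\dots,h_d)$ is a local diffeomorphism at $0$. For some $\ell>0$, every Lipschitz path from $h(0)$ of length at most $\ell$ is therefore $h\circ x$ for some $x\in\mathcal X_L$.

Let $h\circ x$ be a polygon with $p$ independent steps $v_l$, each uniform on $\{\pm(\ell/p)e_i\}$. For words of length $p$, put
$$f_w(x)=S^w(h\circ x),\qquad\chi_w=\prod_l(p/\ell)v_l^{w_l}.$$
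Then $\|f_w\|_{\mathcal H_K}\le C^p$ and $|\chi_w|\le1$.

In Chen's expansion of $f_{w'}$, any term that omits a step is orthogonal to $\chi_w$, by symmetry. The only remaining term is $\prod_lv_l^{w'_l}$. Hence
$$\mathbb E\chi_wf_{w'}=(\ell/pd)^p\,\mathbf 1\{w=w'\}.$$
Lemma 1(b) gives $\lambda_{d^p}\ge(c/p)^{2p}$. Mixing these laws with weights proportional to $p^{-2}$ gives a single law that matches (8). ∎

## Appendix C: Proof of Theorem 3.3

Give the Brownian coordinates weight $1$ and the time coordinate, if present, weight $2$. Put $\varrho=e^\beta$. Without time, the number $W_k$ of words of weight $k$ is $d^k$. With time, $W_0=1$, $W_1=d$ and $W_k=dW_{k-1}+W_{k-2}$. In both cases $c\varrho^k\le W_k\le\varrho^k$.

For the two kernels in (A.3), the bounds on $\phi_\alpha(z)$ from Appendix B hold for all $z\in\mathbb R^D$.

**Lemma 5 (Moments).** *Let $dY^l=b^ldt+\varsigma^ldB$ be Hilbert-valued Itô processes on an interval of length at most $\delta^2$. Suppose that $\delta^2\|b^l\|\le\epsilon_l$ and $\delta\|\varsigma^l\|_{\rm HS}\le\epsilon_l$. For $q\ge2$, the Stratonovich iterated integral of $Y^1,\dots,Y^r$ has $L^q$ norm at most $(2\sqrt q)^r\prod_l\epsilon_l$. This also holds conditionally on the past at the start of the interval. Consequently,*
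$$\big(\mathbb E\|\Phi(X)\|^q\big)^{1/q}\le e^{Cq}. \tag{9}$$

*Proof.* Itô's formula for the $q$-th power of the norm gives the standard estimate
$$\Big\|\int\varsigma\,dB\Big\|_{L^q}^2\le(q-1)\int\big\|\,\|\varsigma\|_{\rm HS}\big\|_{L^q}^2dt.$$
Let $I_r$ be the supremum over time of the $L^q$ norm of the $r$-fold integral, with $I_0=1$ and $I_{-1}=0$. Conversion to Itô form gives
$$I_r\le(\sqrt q+1)\epsilon_rI_{r-1}+\tfrac12\epsilon_r\epsilon_{r-1}I_{r-2}.$$
Induction proves the bound, and the argument is unchanged under conditioning.

The process $\phi(X)$ has bounded coefficients. Divide $[0,1]$ into $\lceil Cq\rceil$ equal intervals. On each, the norm $\|\cdot\|_1$ of the signature has conditional $L^q$ norm at most $2$. Chen's identity and the tower property give (9). ∎

**Step 1: Upper bound.** Extend $B$ to $[0,\infty)$. Take $m=\lceil p/\log^2p\rceil$ and $\delta=p^{-1/2}\log^3p$. Starting from $t_0=0$, let $t_l$ be the first time after $t_{l-1}$ at which $B$ has moved a distance $\delta$, or time $\delta^2$ has elapsed.

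The variables $(t_l-t_{l-1})/\delta^2$ are independent, and each is at most $u<1$ with probability at most $Ce^{-c/u}$. If $t_m<1$, at least half of them are at most $2/(m\delta^2)$. Hence, for large $p$,
$$\mathbb P(t_m<1)\le2^m\big(Ce^{-cm\delta^2}\big)^{m/2}\le e^{-cp\log^2p}.$$
By (9), this event contributes at most $Ce^{-cp\log^2p}$ to $\mathbb E\|\Phi(X)\|^2$.

Cut the path at the times $t_l\wedge1$. Define itineraries using grid spacing $\delta$ in the Brownian coordinates and $\delta^2$ in time. On each piece, a monomial of weight $k$ in $X-z_l$ satisfies the hypothesis of Lemma 5 with bound $(C\delta)^k$. Thus (4) remains valid, and (5) holds in conditional $L^2$.

The dimension bound (6) is unchanged. By the tower property, (7) holds in $L^2$. We obtain a subspace of dimension $\varrho^{(1+o(1))p}$ with mean squared error at most $p^{-(1-o(1))p}$. This proves (8) with $\beta=\log\varrho$.

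**Step 2: Test functions on one block.** Write $B_t=\widetilde B_t+tB_1$, where the bridge $\widetilde B$ is independent of $B_1$. Let $S_v^w$ be the signature coordinate obtained by replacing $B_1$ with $v\in\mathbb R^d$. The resulting path is a linear image of $(t,\widetilde B_t)$. Hence $S_v^w$ is a polynomial in $v$ with square-integrable coefficients, of degree at most the weight of $w$.

Let $N_b$ be the largest dimension, over $v$, of the span of the $S_v^w$ of weight at most $b$. Gram determinants are polynomial in $v$, so this maximum is attained outside a proper algebraic set.

Denote the time letter by $0$. For a word $0^{a_1}i_1\cdots0^{a_k}i_k$ with Brownian letters $i_1,\dots,i_k$, the component of $S^w(X)$ in the $k$-th Wiener chaos is the Itô integral
$$\int_{0=u_0<u_1<\dots<u_k<1}\prod_l\frac{(u_l-u_{l-1})^{a_l}}{a_l!}\,dB^{i_1}_{u_1}\cdots dB^{i_k}_{u_k}.$$
For fixed $k$, these integrals are linearly independent. There are $dW_{b-1}$ words of weight $b$ ending in a Brownian letter, and at most $b$ values of $k$. The coordinates of weight at most $b$ therefore span at least $c\varrho^b/b$ dimensions.

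A polynomial of degree at most $b$ is determined by its values on a grid of $(b+1)^d$ points. It follows that $(b+1)^dN_b\ge c\varrho^b/b$. Given $1<\varrho'<\varrho$, we can thus fix $b\ge1$ with
$$N_b-N_{b-1}\ge(\varrho')^b.$$
From now on, constants may depend on $b$.

At a generic $v$, choose a basis among the coordinates of weight less than $b$. Extend it using a set $\mathcal W$ of $N_b-N_{b-1}$ words of weight $b$. The Gram determinant of this family is a nonzero polynomial, so it is nonzero near both $v_0$ and $-v_0$ for some $v_0$. By maximality of $N_{b-1}$, the first part of the family spans all lower-weight coordinates there. Gram inversion gives functions $\chi_{w,v}$ of the bridge, indexed by $w\in\mathcal W$ and continuous in $v$ with values in $L^2$, such that
$$\mathbb E\chi_{w,v}S_v^{w'}=\mathbf 1\{w=w'\}\qquad\text{if }w'\in\mathcal W\text{ or }w'\text{ has weight less than }b. \tag{10}$$

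**Step 3: The linear kernel.** Let $p=bm$, and divide $[0,1]$ into $m$ equal blocks. Let $\mathcal E$ be the event that $\sqrt mB_{l/m}$ lies in a fixed small ball around $0$ for every even $l$, and around $v_0$ for every odd $l$. Then $\mathbb P(\mathcal E)\ge c^m$. On $\mathcal E$, every rescaled block increment $v_l$ is close to $v_0$ or $-v_0$.

For a concatenation $\mathbf w=w_1\cdots w_m$ of words in $\mathcal W$, put
$$\chi_{\mathbf w}=\mathbf 1_{\mathcal E}\prod_l\chi_{w_l,v_l},$$
where factor $l$ is evaluated on the rescaled bridge of block $l$. The bridges are independent of each other and of the increments, so $\|\chi_{\mathbf w}\|_{L^2}\le C^m$.

Expand $S^{\mathbf w'}(X)$ by Chen's identity. By (10), a term is orthogonal to $\chi_{\mathbf w}$ unless it assigns weight at least $b$ to every block. The total weight is $bm$, so only one term remains. Brownian scaling gives
$$\mathbb E\chi_{\mathbf w}S^{\mathbf w'}(X)=\mathbb P(\mathcal E)\,m^{-p/2}\,\mathbf 1\{\mathbf w=\mathbf w'\}. \tag{11}$$
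There are $J=|\mathcal W|^m$ concatenations, with $(\varrho')^p\le J\le\varrho^p$. Lemma 1(b) gives $\lambda_J\ge C^{-p}p^{-p}$. Monotonicity of the eigenvalues and the limit $\varrho'\uparrow\varrho$ complete the proof for the linear kernel.

**Step 4: The Gaussian kernel.** It suffices to find $f_{\mathbf w}\in\mathcal H_K$ with
$$\|f_{\mathbf w}\|_{\mathcal H_K}\le e^{Cp\log\log p},\qquad\|(f_{\mathbf w}-S^{\mathbf w})\mathbf 1_{\mathcal E}\|_{L^2}\le e^{-cp\log^2p}. \tag{12}$$
Indeed, substituting $f_{\mathbf w}$ in (11) changes the matrix by less than half its least singular value, for large $p$. Lemma 1(b) then gives $\lambda_J\ge p^{-(1+o(1))p}$.

Write $\mathbf w=i_1\cdots i_r$, where $p/2\le r\le p$. For $u=(u_1,\dots,u_r)\in\mathbb R^{Dr}$, put
$$P(u)=\prod_lu_l^{i_l},\qquad y=\frac{|u|^2}{2\sigma^2},\qquad G(u)=P(u)e^{-y}\sum_{k\le N}\frac{y^k}{k!},\qquad N=\lceil p\log^3p\rceil.$$
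The $r$-th tensor power of the static RKHS has orthonormal basis $e^{-y}u^\alpha/(\sigma^{|\alpha|}\sqrt{\alpha!})$ (Steinwart and Christmann, 2008, Section 4.4). The expansion of $G$ in this basis has $\binom{N+Dr}{Dr}$ terms. Using $(2k)!\le4^k(k!)^2$ and the arithmetic–geometric mean inequality,
$$\|G\|^2\le\binom{N+Dr}{Dr}\sigma^{2r}(1+2N/r)^r\le e^{Cp\log\log p}.$$
Let $f_{\mathbf w}$ be the iterated integral associated with $G$. This proves the first bound in (12). The iterated integral associated with $P$ is $S^{\mathbf w}$.

The Taylor coefficients of $G-P$ are dominated in absolute value by those of $P\sum_{k>N}(2y)^k/k!$. Stop $X$ when $|B|$ reaches $\log p$. Each stopped monomial $X^\alpha$ has Itô coefficients bounded by $(C\log p)^{|\alpha|}$. Lemma 5 justifies termwise integration of the Taylor series. It bounds the $L^2$ error on $\{\sup_{t\le1}|B_t|<\log p\}$ by
$$(C\log p)^p\sum_{k>N}\frac{(Cp\log^2p)^k}{k!}\le e^{-N}$$
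for large $p$.

On $\mathcal E$, the path can reach $\log p$ only if a bridge of duration $1/m$ exceeds $\frac12\log p$. This has probability at most $Cme^{-cm\log^2p}$. By (9), both $f_{\mathbf w}$ and $S^{\mathbf w}$ have $L^4$ norm at most $e^{Cp\log\log p}$. Cauchy–Schwarz now gives the second bound in (12). ∎

## Appendix D: Proof of Theorem 3.4

**Step 1: Upper bound on the risk.** Let $\mathcal N(\lambda)=\sum_i\lambda_i/(\lambda_i+\lambda)$. We use the following consequence of Mourtada and Rosasco (2022, Theorem 1). If $\|f\|_{\mathcal H_K}\le1$, the noise is centered with conditional variance at most $1$, and $K(X,X)\le n\lambda$ almost surely, then
$$\mathbb E\|\widehat f_\lambda-f\|_{L^2(\mu)}^2\le4\lambda+\frac{2\mathcal N(\lambda)}n.$$
For every $j$, we also have $\mathcal N(\lambda)\le j+\lambda^{-1}\sum_{i>j}\lambda_i$.

On $\mathcal X_L$, the kernel is bounded by a constant $R^2$. Under (A.1), apply (3) with $j=\lceil n^{d/(2s+d)}\rceil$ and $\lambda=n^{-2s/(2s+d)}$.

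Under (A.2), take $\lambda=R^2/n$ and
$$j=\lceil n^{(\beta+\eta)/\log\log n}\rceil,$$
with $\eta>0$ arbitrary. By (8), the eigenvalue tail is at most $1/n$ for large $n$. This gives the claimed upper bound.

Under (A.3), put $q=\sqrt{\log n}$ and $R=e^{C_1q}$, with $C_1$ large. By (9),
$$\mathbb E\big[K(X,X)\mathbf 1\{K(X,X)>R^2\}\big]\le R^{2-q}e^{Cq^2}\le1/n.$$
Setting the features of these paths to zero adds at most $1/n$ to the risk and does not increase any eigenvalue. The choices made under (A.2) now apply, since $\log R=o(\log n/\log\log n)$.

**Step 2: Lower bound on the risk.** Fix the law that attains the eigenvalue lower bound, and let $e_i$ be its orthonormal eigenfunctions. Consider the functions
$$\epsilon\sum_{i\le j}\pm e_i,\qquad \epsilon^2=\min\{1/(4n),\lambda_j/j\}.$$
They have RKHS norm at most $1$. Changing one sign changes the law of the sample by Kullback–Leibler divergence $2n\epsilon^2\le1/2$. Assouad's lemma (Tsybakov, 2009) gives
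$$\mathcal R_n\ge c\min\{j/n,\lambda_j\}.$$
Under (A.1), take $j=\lceil n^{d/(2s+d)}e^{c_1(\log n)^\theta}\rceil$ with $c_1$ small. Under (A.2) or (A.3), take $j=\lceil n^{(\beta-\eta)/\log\log n}\rceil$ with $0<\eta<\beta$. In each case $\lambda_j\ge j/n$ for large $n$, which proves the lower bounds.

**Step 3: Information gain.** The eigenvalues of a Gram matrix on $n$ paths are $n\lambda_i(\mu_n)$, where $\mu_n$ is their empirical law. Therefore
$$2\gamma_n\le j\log(1+nR^2)+n\sup_\mu\sum_{i>j}\lambda_i(\mu).$$
The upper bounds follow from (3) with $j=\lceil n^{d/(2\nu+d)}\rceil$, and from (8) with the choice of $j$ in Step 1.

For the lower bounds, draw $X_1,\dots,X_n$ independently from $\mu$, and put
$$v_t=\Big\langle\Phi(X_t),\Big(I+\sum_{i<t}\Phi(X_i)\Phi(X_i)^*\Big)^{-1}\Phi(X_t)\Big\rangle\le R^2.$$
The log-determinant equals $\sum_t\log(1+v_t)\ge c\sum_tv_t$. Operator convexity of the inverse gives
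$$\mathbb Ev_t\ge\operatorname{tr}\big[\Sigma(I+n\Sigma)^{-1}\big]=\mathcal N(1/n)/n.$$
Hence $\gamma_n\ge c\,\#\{j:\lambda_j(\mu)\ge1/n\}$. The lower bounds of Theorems 3.1 and 3.2 complete the proof. ∎
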